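# Limits of threshold policy learning on a single loss link

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mastropietro, Ayesta, Jonckheere and Majewski learn the per-class admission thresholds of a loss system by policy gradient. Their theory concerns local optimizers, while their two-class experiments appear to reach a global one. We prove limits on improving this guarantee that hold even with exact gradients.

Our main result is that a single link with unit-size jobs is universal. For fixed $d$, every integer multilinear polynomial of degree $d$ in $n$ variables is the long-run reward on an attracting cube of threshold policies, up to an affine change and a factor arbitrarily close to one. The link has $O(n^d)$ servers and classes. The construction yields two lower bounds. First, when each threshold has a prescribed upper limit, finding a local optimizer is PLS-complete. Second, without such limits, there are links with $R$ servers and an initial policy from which an improving path leads to a nearly optimal policy, yet every continuous path that never falls below the initial reward needs length $2^{\Omega(R^{1/3})}$ to double that reward or to reach a local optimizer. These links have loads of exponentially different sizes, some of them very heavy.

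In light traffic, three classes and four servers already give a local optimizer with an arbitrarily bad cost ratio, and global optimisation is NP-hard with four servers and many classes. With two classes, every local optimizer is global.

## 1 Introduction

Policy gradient methods face two separate difficulties. The gradient must be estimated, and following it must lead to a good policy in reasonable time. The FVRL algorithm of Mastropietro, Ayesta, Jonckheere and Majewski [16] addresses the first, using Fleming-Viot particles to estimate gradients carried by rare states. On the second, their Proposition 4 states convergence to a local optimizer, for smooth parameterisations and with no rate. They apply the algorithm to a loss system with one admission threshold per job class. They observe that it seems to find the global optimum with two classes, and they leave larger systems for future work.

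This paper studies the second difficulty in that same system, which looks like a very favourable case. There is one link, every job occupies one server, and the stationary law has product form. The objective and its gradient can be computed exactly in polynomial time.

A small example shows that the landscape can nevertheless be bad. Take four servers and three lightly loaded classes, and let the first class be so expensive to reject that one server must be kept for it. The other two classes then have thresholds $(1,2)$ or $(2,1)$. Passing from one split to the other means either lowering a threshold or giving up the reserved server. The worse split can therefore be a local optimizer, and its cost can exceed the optimum by any factor. We will see that, with many classes, a link can reproduce any polynomial landscape of bounded degree.

**Related work** Foschini and Gopinath [9] and Ross and Tsang [21] studied the structure of optimal product-form admission policies for few classes; see also [3]. Our comparison of the reward with its average over a slice of states comes from this literature, and our two-class statement is a small complement to [21]. Thresholds have been tuned by coordinate search [19] and by gradient methods on a continuous relaxation [10]. The parameterisation used in [16] is taken from [15], and policy gradient for product-form systems is developed in [5, 6].

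Restricted policy classes can have suboptimal local optimizers [2, 7], and optimising over them can be NP-hard [23]. Softmax policy gradient can take exponential time on specially designed MDPs [13]. For queueing and loss models, the hardness results of [14, 20] encode the instance in the topology of a network. Here there is no topology to design, since the classes interact only through the number of busy servers. We know of no earlier lower bound for local optimisation of thresholds on a single link.

We use the class PLS [12], the PLS-completeness of local Max-Cut [22], and the connectivity theorem of Gopalan, Kolaitis, Maneva and Papadimitriou [11]. Local Max-Cut is a usual starting point for hardness proofs in learning; see for instance [1]. Exponentially long ascents and solution paths are known in Boolean problems [4, 11, 22]. What is new here is their realisation in a loss link.

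**Contributions** Our main contribution is the universality theorem (Theorem 6). Each variable is represented by a class that very rarely occupies a large block of servers. The block sizes are chosen so that the number of servers taken identifies the set of classes taking them. A background of heavily loaded classes then puts a separate price on each number of servers, and hence a separate coefficient on each monomial.

The construction has two consequences for learning.

- If each threshold has a prescribed upper limit, finding a local optimizer is PLS-complete (Theorem 8). Unless all of PLS is solvable in polynomial time, no polynomial-time method finds one.
- Without such limits, continuous paths that never fall below the initial reward can need length $2^{\Omega(R^{1/3})}$ to make substantial progress (Theorem 10). This bound is unconditional. It concerns length, so rescaling or preconditioning the gradient flow does not avoid it.

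We also show that local and global optimality first separate at three classes (Proposition 7).

Section 2 sets up the model. Section 3 builds the universal link, Section 4 derives the consequences for policy learning, and Section 5 discusses limitations. Auxiliary proofs are in the appendices.

## 2 Problem description

We use the loss system of [16, Section 4.2]. It has $R\ge2$ servers and $I$ classes. Class $i$ has Poisson arrivals of rate $\lambda_i$, exponential services of rate $\mu_i$, load $\rho_i=\lambda_i/\mu_i$ and rejection cost $C_i>0$. A state is a vector $\mathbf x\in\mathbb N^I$ with $|\mathbf x|=\sum_i x_i\le R$.

Write $[z]=\min(1,\max(0,z))$. Under the thresholds $t\in[1,R]^I$, a class-$i$ job that finds a free server is accepted with probability $[t_i-x_i]$. This is policy (12) of [16] with $t_i=\theta_i+1$, on the closed box $\theta\in[0,R-1]^I$. By detailed balance, the stationary law is proportional to the *weight*

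$$W_t(\mathbf x)=\prod_i\frac{\rho_i^{x_i}}{x_i!}\;\prod_i[t_i-x_i+1].\tag{1}$$

We call the second product the *threshold factor*. The total weight is denoted by $Z(t)$, and $Z(t)\ge1$.

Let $B_i$ be the rejection probability of class $i$, and put $c_i=C_i\lambda_i/\sum_j\lambda_j$. The cost minimised in [16] is $g=\sum_ic_iB_i$. Since $\mathbb E x_i=\rho_i(1-B_i)$,

$$g(t)=\sum_ic_i-f(t),\qquad f(t)=\mathbb E_t(w\cdot\mathbf x),\qquad w_i=c_i/\rho_i.$$

We call $w_i$ the *value* of class $i$ and $f$ the *reward*. A *local optimizer* is a local maximizer of $f$ on the box of allowed thresholds.

A *link* is a triple $(R,\rho,w)$ with positive loads and values. Every link is realised by suitable costs with all $\mu_i=1$. In complexity statements, $R$ is written in unary, and $\rho$ and $w$ are rationals written in binary.

**Remark 1.** *The sums $Z$ and $Zf$ are obtained by multiplying univariate polynomials of degree at most $R$. Thus $f$ and its one-sided derivatives are computable exactly in polynomial time. Moreover, with equal service rates, the unrestricted admission problem is an MDP on the $R+1$ values of $|\mathbf x|$, and trunk reservation is optimal [18]. The hardness below is therefore due to the policy class.*

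## 3 Methodology

We first record how the reward depends on one threshold. We then encode a polynomial on a cube of policies, and finally make that cube attracting.

### 3.1 Definitions

A *cell* is a subset of $[1,R]^I$ that is a product of sets of the form $\{k\}$ or $[k-1,k]$, with $k$ an integer. We identify an $n$-dimensional cell with $[0,1]^n$. On each cell, $Z$ and $Zf$ are multilinear.

The *slice* $(i,k)$ consists of the states with $x_i=k$, weighted by (1) with the factor $[t_i-k+1]$ omitted. Let $Z_{i,k}$ be its total weight and $A_{i,k}$ the weighted average of $w\cdot\mathbf x$ on it. Neither depends on $t_i$.

**Lemma 1.** *(a) For $k-1\le t_i\le k$, with one-sided derivatives at the endpoints,*

$$\partial_if=\frac{Z_{i,k}}{Z}\,(A_{i,k}-f).\tag{2}$$

*With the other thresholds fixed, this derivative has constant sign on the interval.*

*(b) If a point in the relative interior of a cell is a local maximizer of $f$ on that cell, then $f$ is constant on the cell.*

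*Proof.* On the interval in (a), $Z$ and $Zf$ are affine in $t_i$, with slopes $Z_{i,k}$ and $Z_{i,k}A_{i,k}$. This gives (2). A ratio of affine functions is strictly monotone or constant.

For (b), let $t^*$ be the point. The multilinear function $Z\cdot(f-f(t^*))$ vanishes at $t^*$ and is nonpositive nearby. Its value at $t^*$ is the mean of its values at the vertices of a small cube centred there. It therefore vanishes at all these vertices, hence identically. ■

A cell $F$ is a *trap* if, at every point of $F$, the derivative of $f$ is strictly negative in every coordinate direction that leaves $F$ and stays in $[1,R]^I$. We write $\bar t$ for the point of $F$ nearest to $t$, obtained by clipping each coordinate.

The convergence proof in [16] rests on bounded second moments and a small bias of the gradient estimate. Any scheme with these two properties is attracted by traps.

**Lemma 2.** *For every trap $F$ there are $r,\kappa>0$ with the following property. Let $t^{k+1}$ be the projection on $[1,R]^I$ of $t^k+(\alpha_0/k)Y_k$, for $k\ge1$. Suppose that, given the past, $Y_k$ has second moment at most $G^2$ and mean within $\kappa/2$ of $\nabla f(t^k)$, where either one-sided derivative may be used at a kink. Then*

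$$\mathbb P\big(\operatorname{dist}(t^k,F)\to0\big)\ge1-\frac{\operatorname{dist}(t^1,F)^2+2\alpha_0^2G^2}{r^2}.$$

The proof, a standard supermartingale argument, is in Appendix A.

### 3.2 Encoding a polynomial in a link

Fix $d\ge2$. Let $P(s)=\sum_SP_Ss^S$ be a nonzero multilinear polynomial in $s_1,\dots,s_n$, with integer coefficients and degree at most $d$. Here $s^S=\prod_{i\in S}s_i$. Put $\|P\|=\sum_S|P_S|$. Unless stated otherwise, $S$ ranges over the subsets of $\{1,\dots,n\}$ of size at most $d$.

**Block sizes** We use the classical power-sum construction of sets with distinct sums, which goes back to [8] for $d=2$. Let $p$ be the least prime above $\max(n,d)$, and set

$$H=(dp)^d,\qquad \nu_i=\sum_{j=1}^d(dp)^{j-1}\,(i^j\bmod p),\qquad k_i=3(H+\nu_i),\qquad R=3(d+1)H-1.$$

Then $R=\Theta(n^d)$. Write $k_S=\sum_{i\in S}k_i$.

Adding at most $d$ of the $\nu_i$ produces no carry in base $dp$, so their sum is less than $H$. Hence $k_S$ determines $|S|$ and the first $d$ power sums of $S$ modulo $p$. By Newton's identities, it determines $S$. We relabel so that $k_1<\dots<k_n$. We will use these facts:

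- The sums $k_S$ are distinct multiples of $3$ and are at most $R-2$.
- Each $k_i$ lies in $[3H,6H)$.
- Any $d+1$ of the $k_i$ add up to more than $R$.

**Classes** Let $Q$ be a large integer. A *profile* is a vector $D(1),\dots,D(R)$. Put $D(0)=0$ and $\Delta_j=D(j)-D(j-1)$. The link has the following $n+R$ classes.

| Class | Occupancy | Load | Value |
|---|---|---|---|
| variable class $i$, $1\le i\le n$ | $x_i$ | $1/Q$ | $u_i=1+i/(8nR)$ |
| guard | $y_1$ | $1/Q$ | $Q\,D(1)$ |
| heavy class $j$, $2\le j\le R$ | $y_j$ | $Q^j$ | $\Delta_j$ |

Heavy class $R$ is called the *gate*. Put $U_S=\sum_{i\in S}u_ik_i$, so that $k_S\le U_S\le k_S+1/8$.

Let $F$ be the cell on which all heavy thresholds equal $1$, the guard threshold is a fixed integer, and variable class $i$ has threshold $k_i-1+s_i$ with $s\in[0,1]^n$.

From now on, $o(1)$ denotes a quantity bounded in absolute value by $2^{\mathrm{poly}(n)}/Q$, uniformly in the thresholds and in $D\in[-2R,2R]^R$. The polynomial depends only on $d$. Such terms are made smaller than $\eta$ by taking $\log_2 Q=\mathrm{poly}(n)+\log_2(1/\eta)$.

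**Dominant states** The weight of a state is $Q^{e}$ times its threshold factor, divided by an integer between $1$ and $R!$, where

$$e=\sum_{j\ge2}jy_j-y_1-\sum_{i\le n}x_i.$$

**Lemma 3.** *Let $E$ be a set of states that is closed under removing a guard job. Weight it by (1), with the threshold factors replaced by any numbers in $[0,1]$. Suppose that $e$ has a unique maximizer $\mathbf x^*$ on $E$, and that its factor is $1$. Then the weight of $E$ is $1+o(1)$ times that of $\mathbf x^*$. The average of $w\cdot\mathbf x$ on $E$ is:*

*(i) $w\cdot\mathbf x^*+o(1)$, if $|\mathbf x^*|=R$;*

*(ii) $D(R)+o(1)$, if $\mathbf x^*$ consists of one job of each heavy class, and the state obtained by adding one guard job belongs to $E$ and has factor $1$.*

*Proof.* There are $2^{\mathrm{poly}(n)}$ states. Each state other than $\mathbf x^*$ has weight at most $R!/Q$ relative to $\mathbf x^*$. The quantity $|w\cdot\mathbf x|$ is $O(R^2)$ without guard jobs and $O(QR^2)$ with them. So only states with a guard job need further attention.

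Removing a guard job raises $e$ by one and frees a server. In case (i) the resulting state cannot be $\mathbf x^*$. Hence every state with a guard job has relative weight at most $R!/Q^2$, and their total contribution is $o(1)$.

In case (ii) there is exactly one exception. It has relative weight $1/Q$ and adds $D(1)+o(1)$ to $w\cdot\mathbf x^*=D(R)-D(1)$. ■

In each use of the lemma, $\mathbf x^*$ is found by placing the prescribed jobs and then adding as many heavy jobs as are allowed, in decreasing order of $j$. Suppose all heavy thresholds equal $1$. Then $k\ge1$ variable jobs leave room for exactly the heavy classes $k+1,\dots,R$. A second job of a heavy class takes the only free server. Whatever the other thresholds are, we obtain

$$f=D(R)+o(1),\qquad A_{i,k}-f=u_ik-D(k)+o(1),\qquad A_{\text{heavy }j,\,2}-f=\Delta_j-D(1)+o(1),\tag{3}$$

where $i$ is a variable class and $2\le k\le R$. Thus $D(k)$ is the price of taking $k$ servers from the background.

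**Calibration** Let $E_S$ be the set of states in which $x_i=k_i$ for $i\in S$, $x_i<k_i$ for $i\notin S$, and the guard and heavy occupancies respect their thresholds on $F$. Define $E'_S$ in the same way but with $y_R=2$. Weight these sets by (1) without threshold factors. Let $a_S$ and $a'_S$ be the averages of $w\cdot\mathbf x$ on them, and set

$$\gamma_S=\frac{\text{weight}(E_S)}{\text{weight}(E_\emptyset)},\qquad \gamma'_S=\frac{\text{weight}(E'_S)}{\text{weight}(E'_\emptyset)},\qquad\Gamma(s)=\sum_S\gamma_Ss^S.$$

The weights do not depend on $D$, and the averages are affine in $D$.

On $F$, the states of $E_S$ have threshold factor $s^S$, and no state contains $d+1$ full blocks. Hence, on $F$,

$$f=\frac{\sum_S\gamma_Ss^Sa_S}{\Gamma(s)},\qquad A_{\text{gate},2}=\frac{\sum_S\gamma'_Ss^Sa'_S}{\sum_S\gamma'_Ss^S}.\tag{4}$$

Lemma 3 gives

$$a_S=U_S+D(R)-D(k_S)+o(1),\qquad a'_S=U_S+D(R)-D(k_S+1)+\Delta_R+o(1).\tag{5}$$

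Let $S\ne\emptyset$ and $k=k_S$. The dominant states show that the powers of $Q$ in $\gamma_S$ and $\gamma'_S$ are $-k-(2+\dots+k)$ and $-k-(2+\dots+(k+1))$. So for large $Q$, both numbers are $o(1)$ and at least $Q^{-R^2}$. Since $k_1$ is the smallest nonzero sum,

$$\gamma'_S=o(1)\,\gamma'_{\{1\}}\qquad\text{for }S\ne\emptyset,\{1\}.\tag{6}$$

Call a profile $D^0$ *admissible* if its increments are at least $1/2$ and

$$D^0(R)\le2R-2,\qquad D^0(k_S)=U_S\ \text{ for all }S,\qquad D^0(R)-D^0(R-1)=D^0(1).$$

**Proposition 4.** *Let $D^0$ be admissible, let $Q$ be large enough, and let $0<b\|P\|\le Q^{-2R^2}$. There is a profile $D=D^0+o(1)$, computable in polynomial time, for which all values are positive and*

$$f=f_0+b\,\frac{P(s)}{\Gamma(s)}\ \text{ on }F,\qquad f_0=D^0(R)+o(1),\qquad 1\le\Gamma\le1+o(1).\tag{7}$$

*In addition,*

$$(a'_\emptyset-a_\emptyset)+\tfrac12\gamma'_{\{1\}}\,(a'_{\{1\}}-a_\emptyset)=0.\tag{8}$$

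*Proof.* Put $D(k_S)=D^0(k_S)+\xi_S$ for $S\ne\emptyset$, and $D(R)=D^0(R)+\xi_0$. Leave the other entries unchanged; these include $D(1)$ and $D(R-1)$. Impose (8) and the equations

$$a_S-a_\emptyset=b\,(P_S/\gamma_S-P_\emptyset),\qquad S\ne\emptyset.\tag{9}$$

This is a square linear system in $\xi$, with right-hand sides $o(1)$.

By (5) and admissibility, the left side of (9) is $-\xi_S+o(1)$, and the left side of (8) is $\xi_0+o(1)$. The errors are affine in $D$ and uniformly $o(1)$ on $[-2R,2R]^R$, so their coefficients are $o(1)$ too. The system therefore reads $\xi=M\xi+z$, where all entries of $M$ and $z$ are $o(1)$. It has a unique solution, which is $o(1)$. In particular, the increments of $D$ remain positive.

Set $f_0=a_\emptyset-bP_\emptyset$. Then $a_S=f_0+bP_S/\gamma_S$ for every $S$, including $\emptyset$, and (4) gives (7). The system has $O(n^d)$ equations, and its coefficients are computable as in Remark 1. ■

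### 3.3 Making the encoding attracting

So far, the thresholds have been held on $F$. We now choose $D^0$ so that the gradient holds them there. We leave one exit, controlled by the variable $s_1$, which we call the *key*.

**Proposition 5.** *Given $P$ and a rational $\eta\in(0,1)$, one can compute in polynomial time a link as above, and numbers $b,\kappa,r\in(0,1)$ with $b\|P\|<\kappa r$, such that the following hold.*

*(a) On $F$ we have $f=f_0+bP/\Gamma$, where $R<f_0<2R-1$ and $1\le\Gamma\le1+\eta$.*

*(b) At points of $F$ with $s_1\le1/4$, the derivative of $f$ is negative in every allowed coordinate direction leaving $F$. Let $\mathcal N$ be the set of $t\in[1,R]^I$ such that $\bar t$ has key at most $1/4$ and $\|t-\bar t\|_1\le r$. For $t\in\mathcal N\setminus F$, the reward increases strictly along the segment from $t$ to $\bar t$, and*

$$f(t)\le f(\bar t)-\kappa\|t-\bar t\|_1.\tag{10}$$

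*(c) From any point of $F$ with $s_1=1$, raising the gate threshold from $1$ to $R$ increases $f$ strictly. The final reward is at least $R^2/(3d+3)$ and is within $\eta$ of $\max f$.*

*Proof.* Take the guard threshold on $F$ equal to $R$. Put $L=3H-2$ and $v=(L+1)/2$. Since $H\ge36$, we have $v>53$. Define

$$D^0(k)=\begin{cases}(L+k)/2,&1\le k\le L,\\ U_S,&k=k_S,\\ k_i\pm5/4,&k=k_i\pm1,\\ R-1+v,&k=R,\\ k,&\text{otherwise.}\end{cases}$$

The cases are disjoint, by the listed properties of the block sizes. The first and last increments equal $v$, and all others lie in $[1/2,3/2]$. So $D^0$ is admissible, and Proposition 4 gives (a). The estimates below are uniform over $0<b\|P\|\le Q^{-2R^2}$, which allows us to choose $b$ last.

*Directions leaving $F$.* By (3), the slices adjacent to $F$ satisfy

$$A_{i,k_i+1}-f\le-\tfrac18+o(1),\qquad A_{i,k_i-1}-f\ge\tfrac14-o(1),\qquad A_{\text{heavy }j,\,2}-f\le\tfrac32-v+o(1)\quad(j<R).$$

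The top slice of the guard is a single state, with reward $RQD(1)>f+1$. By (2), the reward therefore decreases if we move a variable threshold out of its interval, raise a heavy threshold other than the gate, or lower the guard threshold.

For the gate, note that $|f-a_\emptyset|\le2b\|P\|=o(1)\gamma'_{\{1\}}$ on $F$. Combining (4), (6) and (8) gives

$$A_{\text{gate},2}-f=\gamma'_{\{1\}}\Big((s_1-\tfrac12)(a'_{\{1\}}-a_\emptyset)+o(1)\Big).\tag{11}$$

By (5), $a'_{\{1\}}-a_\emptyset\ge v-2$. So (11) is at most $-\gamma'_{\{1\}}$ when $s_1\le1/4$, and it is positive when $s_1=1$.

*A neighbourhood of $F$.* On $F$ we have $Z\le2Q^{2+\dots+R}$, and every slice has weight at least $Q^{-R}/R!$. The prefactor in (2) is thus at least $Q^{-R^2}$. When $s_1\le1/4$, all outward derivatives are at most $-2\kappa$, where $\kappa=Q^{-2R^2}/2$.

On every cell, $f$ is a ratio of multilinear functions with denominator at least $1$. Its second derivatives are bounded by $2^{\mathrm{poly}(n,\log Q)}$, independently of $b$. We can therefore choose $r=2^{-\mathrm{poly}(n,\log Q)}$ so that the outward derivatives remain at most $-\kappa$ on $\mathcal N$. The segment from $t$ to $\bar t$ lies in one cell, and integrating along it proves (b). Now fix $b$ with $b\|P\|<\kappa r$.

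*The exit.* Suppose $s_1=1$. By (11) and Lemma 1(a), $f$ increases as the gate threshold goes from $1$ to $2$. At an integer gate threshold $k\ge2$, the dominant state has $k$ gate jobs and one job of each heavy class $k,\dots,R-1$. Lemma 3(i) gives

$$f=kv+D^0(R-1)-D^0(k-1)+o(1).$$

This increases by at least $v-3/2-o(1)$ at each step. It ends at $vR+o(1)$, which is at least $R^2/(3d+3)$.

Finally, under any thresholds, the guard contributes $D(1)(1-B_{\text{guard}})\le v\,\mathbb P(|\mathbf x|<R)$ to the reward. Every other class has value at most $v+o(1)$. Hence

$$f\le(v+o(1))\,\mathbb E\big(|\mathbf x|+\mathbf 1_{|\mathbf x|<R}\big)\le vR+o(1),$$

which completes (c). ■

**Theorem 6** (Universality of a single link)**.** *Fix $d\ge2$. Let $P$ be a multilinear polynomial in $n$ variables, with integer coefficients and degree at most $d$, and let $\eta>0$ be rational. One can compute in polynomial time a link with $O(n^d)$ servers and classes, and an $n$-dimensional trap on which*

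$$f(s)=f_0+b\,\frac{P(s)}{\Gamma(s)},\qquad b>0,\qquad1\le\Gamma(s)\le1+\eta.$$

*Every policy in the trap earns at most a fraction $6(d+1)/R$ of the optimal threshold reward.*

*Proof.* Add a new variable $z$ as the key. Apply Proposition 5 to $\tilde P=P-z$, after reducing $\eta$ below $1/\|\tilde P\|$. Since $0\le\partial_z\Gamma\le\eta$,

$$\partial_z(\tilde P/\Gamma)=-\frac{\Gamma+\tilde P\,\partial_z\Gamma}{\Gamma^2}<0.$$

Together with Proposition 5(b), this shows that the face $\{z=0\}$ of $F$ is a trap. On it $f<2R$, whereas $\max f\ge R^2/(3d+3)$. ■

**Remark 2.** *Under any admission policy, the occupancy of a variable class is dominated by a Poisson variable of mean $1/Q$. The gradient along $F$ is therefore carried by states that are rare under every policy, which is the situation that motivates [16].*

## 4 Application to policy learning in loss networks

We now ask whether the local guarantee of [16] can be made global, and whether it can be made fast.

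### 4.1 Systems with few classes or few servers

**Proposition 7.** *Let the thresholds range over $[1,R]^I$.*

*(a) If $I=2$, every local optimizer is global.*

*(b) Let $R=4$, $\rho=(\varepsilon^4,\varepsilon,\varepsilon)$ and $c=(\varepsilon^{-4},1,\varepsilon)$. For small $\varepsilon$, the point $(4,1,2)$ is a trap, and $g(4,1,2)/g(4,2,1)\sim2/(3\varepsilon)$ as $\varepsilon\to0$.*

*(c) When $I$ is part of the input, minimising $g$ is NP-hard, even if $R=4$ and all loads are below a fixed $\delta>0$.*

The proof is in Appendix B. Part (a) shows that the two-class experiment of [16] has no bad local optimizer to find. By part (b) and Lemma 2, one more class allows gradient learning to converge to an arbitrarily bad policy.

### 4.2 Finding a local optimizer

Algorithm 1 of [16] projects its iterates on a prescribed compact set, such as a box. We take the box $1\le t_i\le\bar K_i$, with integer limits $\bar K_i\le R$. The limit $\bar K_i$ can be read as the capacity of a private access line for class $i$.

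We use the theorem of Schäffer and Yannakakis [22]: in a graph with nonnegative integer edge weights, it is PLS-complete to find a cut whose weight cannot be increased by moving one vertex.

**Theorem 8** (Hardness of local optimisation)**.** *Given a link and limits $\bar K_i$, it is PLS-complete to find integer thresholds in the box that cannot be improved, within the box, by changing one threshold by one. Finding a local optimizer over the real box is PLS-hard.*

*Proof.* Membership in PLS follows from Remark 1.

Given a graph on $n$ vertices with weights $m_{ij}$, take $d=2$ and

$$P(s)=2\sum_{i<j}m_{ij}(s_i+s_j-2s_is_j)+\sum_is_i.$$

The values of $P$ at adjacent vertices of the cube differ by an odd integer. A vertex at which $P$ exceeds all its neighbouring values gives a locally maximal cut.

Use the admissible profile with $D^0(k_S)=U_S$, with $D^0(k)=k-1/4$ for all other $1\le k<R$, and with $D^0(R)=R-1/2$. Apply Proposition 4 with guard threshold $1$. Give the guard and all heavy classes the limit $1$, and give variable class $i$ the limit $k_i$. Then (3) holds throughout the box.

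Let $2\le k<k_i$. If $k=k_j$ for some $j$, then $j<i$ and

$$u_ik-D^0(k)=(u_i-u_j)k_j\ge\frac1{8nR}.$$

Otherwise $k$ is not one of the sums $k_S$, and $u_ik-D^0(k)\ge1/4$. For large $Q$, (2) and (3) now show that $f$ is strictly increasing in $t_i$ on $[1,k_i-1]$. Every solution of either problem therefore lies in $F$.

Take $Q$ also so large that $\Gamma-1<1/(2\|P\|)$. Then $|P/\Gamma-P|<1/2$, so $f$ orders adjacent vertices of $F$ strictly and in the same way as $P$. A solution of the integer problem thus gives a locally maximal cut.

Since $f$ is constant on no edge of $F$, Lemma 1(b) shows that a real local optimizer is a vertex. By Lemma 1(a), it solves the integer problem. ■

### 4.3 The length of learning paths

We return to the full box $[1,R]^I$. Call a continuous path of thresholds *safe* if its reward never falls below its initial reward. Safe paths include gradient flow, any positive definite preconditioning of it, and coordinate search by improving unit steps.

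We need a counter described by constraints of degree three. Given a 3-CNF formula, call a vertex of $\{0,1\}^n$ *valid* if it satisfies the formula.

**Lemma 9.** *For every $m\ge1$ there are a 3-CNF formula on $n=3m+1$ variables and a multilinear polynomial $h$, of degree at most $3$ and with integer coefficients, both computable in time polynomial in $m$, such that:*

*(i) the vertex $0$ is valid and $h(0)=0$;*

*(ii) the values of $h$ at adjacent valid vertices differ by exactly $1$;*

*(iii) every valid vertex with $s_1=0$ has a valid neighbour with larger $h$;*

*(iv) every valid vertex with $s_1=1$ has $h=2^{m+2}-2m-3$.*

The proof is in Appendix C.

**Theorem 10** (Exponentially long learning paths)**.** *For every $m\ge6$ there are a link with $R=\Theta(m^3)$ servers, $O(m^3)$ classes and description length polynomial in $m$, and integer thresholds $t^0$ with $f(t^0)<2R$, such that the following hold.*

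*(a) A path along which $f$ increases strictly leads from $t^0$ to a policy whose reward is at least $R^2/12$ and within $1$ of $\max f$.*

*(b) Every safe path from $t^0$ that ends at a local optimizer, or at a policy with reward at least $2f(t^0)$, has length at least $2^m/(8m)$ in the supremum norm.*

*Moreover, given an arbitrary link and integer initial thresholds, it is PSPACE-hard to decide whether some safe path doubles the reward.*

*Proof.* Take the formula and the polynomial $h$ of Lemma 9. For each clause, the indicator that it is violated is a product of at most three factors $s_i$ or $1-s_i$. Let $\Phi$ be the sum of these products. Apply Proposition 5 with

$$d=3,\qquad P=h-65\|h\|\,\Phi,\qquad\eta<1/(2\|P\|).$$

Let $t^0$ be the vertex $0$ of $F$, so that $f(t^0)=f_0$. As in Theorem 8, $f$ orders adjacent valid vertices strictly and in the same way as $h$.

For (a), follow the improving edges given by Lemma 9(iii) until the key equals $1$, and then use Proposition 5(c). We prove (b) in three steps.

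*Step 1: confinement.* Consider a safe path. Let $\tau$ be the first time at which $\bar t$ has key $1/4$, with $\tau=\infty$ if there is no such time. As long as the path is in $\mathcal N$, (10) gives

$$\kappa\|t-\bar t\|_1\le b\,P(\bar t)/\Gamma(\bar t)<\kappa r.$$

By continuity, the path stays in $\mathcal N$ up to time $\tau$. During that time $P(\bar t)\ge0$, and hence $\Phi(\bar t)<4^{-3}$.

*Step 2: the key must reach $1/4$.* Suppose $\tau=\infty$, and let $t\in\mathcal N$ be the endpoint. Then $f(t)<2R<2f_0$, so $t$ must be a local optimizer. Proposition 5(b) forces $t\in F$. By Lemma 1(b), $f$ is constant on the smallest face of $F$ containing $t$.

All vertices of this face have $P\ge0$, so they are valid. Adjacent valid vertices have different rewards, so the face is a single vertex, and its key is $0$. It has an improving edge by Lemma 9(iii), a contradiction. Thus $\tau<\infty$.

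*Step 3: rounding.* Call a vertex $\sigma$ a *rounding* of $s\in[0,1]^n$ if $\|\sigma-s\|_\infty\le3/4$. The roundings of $s$ form a subcube. If one of them violates a clause, the corresponding product at $s$ is at least $4^{-3}$. So, up to time $\tau$, all roundings of $\bar t$ are valid.

Let $\sigma(t)$ be a vertex nearest to $\bar t$. Suppose two points $t,t'$ of this part of the path satisfy $\|t-t'\|_\infty\le1/4$. Then $\sigma(t)$ and $\sigma(t')$ are both roundings of $\bar t$. They are joined by at most $n$ edges through valid vertices, so their values of $h$ differ by at most $n$.

At time $\tau$, changing the key of $\sigma(t)$ to $1$ gives another rounding. By Lemma 9(ii) and (iv),

$$h(\sigma(t))\ge2^{m+2}-2m-4\ge2^{m+1}.$$

A path of length $\ell$ splits into at most $4\ell+1$ pieces of length at most $1/4$. Therefore $(4\ell+1)(3m+1)\ge2^{m+1}$. For $m\ge6$ this gives $\ell\ge2^m/(8m)$.

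*PSPACE-hardness.* Given a 3-CNF formula and two solutions $\sigma,\sigma'$, it is PSPACE-complete to decide whether they are joined by single-variable flips through solutions [11]. Add a key variable, and add two-literal clauses forcing the other variables to equal $\sigma'$ when the key is $1$. Apply Proposition 5 to $P=-\Phi$, and start from $\sigma$ with key $0$. The initial reward is $f_0$.

If the two solutions are connected, then $f=f_0$ exactly along the corresponding edges, and along the edge that sets the key. Proposition 5(c) then raises the reward to at least $R^2/12\ge2f_0$.

Conversely, suppose a safe path doubles the reward. Step 1 applies to it, and $\tau<\infty$ because $f<2f_0$ on $\mathcal N$. By uniform continuity, the rounding argument of Step 3 gives a walk through valid vertices that ends with key $1$. Dropping the key gives a walk of solutions from $\sigma$ to $\sigma'$. ■

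## 5 Conclusion

Per-class thresholds on a single loss link can reproduce every multilinear landscape of bounded degree. The global behaviour observed in [16] is consistent with the absence of bad local optimizers for two classes, but that property fails at three. With many classes, even reaching a local optimizer is subject to the lower bounds of Theorems 8 and 10. Better gradient estimates cannot remove these obstacles, because they are properties of the exact objective.

The results are worst-case statements. Theorems 6, 8 and 10 use loads with polynomially many digits, including heavily overloaded classes, and the reward differences inside the encoding cell are exponentially small. Theorem 8 concerns exact local optimality and says nothing about approximate stationarity. Theorem 10 does not cover methods that pass through policies worse than the initial one, as noisy or large-step methods may. Proposition 7(b) and (c), by contrast, hold in light traffic.

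Two questions remain open. We do not know whether Theorem 8 holds without the per-class limits, or whether a local optimizer can be found in polynomial time when all loads are small.

## A Proof of Lemma 2: traps attract stochastic gradient schemes

The function $f$ is smooth on each of finitely many cells, and $F$ is compact. So there are $r\in(0,1)$ and $\kappa>0$ such that

$$\langle\nabla f(t),t-\bar t\rangle\le-\kappa\|t-\bar t\|_2\qquad\text{whenever }\|t-\bar t\|_2\le r.$$

Kinks play no role here, because every coordinate with $t_i\ne\bar t_i$ is a non-integer.

Put $V_k=\operatorname{dist}(t^k,F)^2$ and $\alpha_k=\alpha_0/k$. Projection on the box is nonexpansive, so $V_{k+1}\le\|t^k+\alpha_kY_k-\bar t^{\,k}\|_2^2$. While $V_k\le r^2$, this gives

$$\mathbb E(V_{k+1}\mid\text{past})\le V_k-\kappa\alpha_k\sqrt{V_k}+\alpha_k^2G^2.$$

Hence $V_k+G^2\sum_{j\ge k}\alpha_j^2$, stopped when $V_k$ first exceeds $r^2$, is a nonnegative supermartingale. By the maximal inequality, it is stopped with probability at most $(V_1+2\alpha_0^2G^2)/r^2$.

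Almost surely on the complementary event, $V_k$ converges and $\sum_k\alpha_k\sqrt{V_k}<\infty$. Since $\sum_k\alpha_k=\infty$, the limit is zero. ■

## B Proof of Proposition 7

### B.1 Two classes

Assume $w_1\ge w_2$. Let $m_i(r)$ be the mean of the law on $\{0,\dots,r\}$ proportional to $q_i(j)=\rho_i^j[t_i-j+1]/j!$.

The ratio $q_i(j+1)/q_i(j)=\rho_i[t_i-j]/(j+1)$ is nonincreasing on the support of $q_i$. So the law of $x_i-1$ given $1\le x_i\le r+1$ has a nonincreasing density with respect to the law of $x_i$ given $x_i\le r$. Its mean is therefore at most $m_i(r)$. Adding the atom at zero gives $m_i(r+1)<m_i(r)+1$.

It follows that $A_{1,k}=w_1k+w_2m_2(R-k)$ is strictly increasing in $k$. The reward is a weighted average of these numbers over $k\le\lceil t_1\rceil$. By (2), it is strictly increasing in $t_1$, so every local optimizer has $t_1=R$.

At $t_1=R$, the function $m_1(r)$ is the carried load of an Erlang system with $r$ servers. It is concave in $r$, because the Erlang loss probability is convex in the number of servers [17]. Hence $A_k:=A_{2,k}=w_2k+w_1m_1(R-k)$ is concave in $k$.

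The number $f_K=f(R,K)$ is a weighted average of $A_0,\dots,A_K$, and $f_{K+1}-f_K$ has the sign of $A_{K+1}-f_K$. Suppose $A_{K+1}\le f_K$. Then $A_{K+1}\le A_j$ for some $j\le K$, and concavity gives

$$A_{K+2}\le A_{K+1}\le f_{K+1}.$$

The last inequality is strict if $A_{K+1}<f_K$. So the signs of the increments of $f_K$ are nonincreasing. By Lemma 1(a), every local maximizer of $f(R,\cdot)$ is global. ■

### B.2 Three classes

At $t_1=4$, the cost is $g=\varepsilon^{-4}\,\mathbb P(|\mathbf x|=4)+B_2+\varepsilon B_3$.

Suppose $t_2,t_3$ are integers with $t_2+t_3\le3$. The stationary law is that of independent truncated Poisson variables conditioned on their sum being at most $4$. A sum of $4$ or more requires a class-1 job, so it has probability $O(\varepsilon^7)$. Up to this error, $B_2$ and $B_3$ are Erlang loss probabilities. Thus

$$g(4,1,2)=\frac{\varepsilon}{1+\varepsilon}+O(\varepsilon^3),\qquad g(4,1,1)=\frac{\varepsilon}{1+\varepsilon}+\varepsilon^2+O(\varepsilon^3),\qquad g(4,2,1)=\tfrac32\varepsilon^2+O(\varepsilon^3).$$

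The full states $(0,2,2)$ and $(0,1,3)$ give $g(4,2,2)\to1/4$ and $g(4,1,3)\to1/6$. Lowering $t_1$ from $4$ decreases $f$, because $A_{1,4}=4w_1$ is the largest value of $w\cdot\mathbf x$.

All four neighbours of $(4,1,2)$ are therefore strictly worse, and Lemma 1(a) shows that it is a trap. ■

### B.3 Four servers

We reduce from Partition. The input consists of positive integers $b_1,\dots,b_n\le T$ with sum $2T$, and the question is whether some subset has sum $T$.

Choose rationals $a_i$ within $\varepsilon$ of $\sqrt{2b_i}$. Let $e_j$ be the $j$-th elementary symmetric polynomial, let $a_{-i}$ be the vector $a$ without its $i$-th entry, and set

$$\beta_i=b_i\,e_2(a_{-i})+Tb_i-b_i^2/2>0.$$

Give class $i$ the load $\varepsilon a_i$ and the coefficient $c_i=\beta_i/(\varepsilon a_i)$. Add a class $0$ with load $\varepsilon^2$ and $c_0=\varepsilon^{-4}$. Below, $O(\cdot)$ hides factors polynomial in $T$.

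By Lemma 1(a), any real thresholds can be rounded, one at a time, without increasing the cost. So consider integer thresholds, and put $s_i=\mathbf 1_{t_i\ge2}$.

For $i\ge1$ we have $B_i=\varepsilon a_i(1-s_i)+O(\varepsilon^2)$. Also $B_0\ge\mathbb P(|\mathbf x|=4)$, with equality if $t_0=4$. We have $Z=1+O(\varepsilon)$, and the full states containing a class-0 job have total weight $O(\varepsilon^5)$. Summing the other full states with occupancy patterns $(1,1,1,1)$, $(2,1,1)$ and $(2,2)$ gives

$$g\ge\sum_i\beta_i(1-s_i)+e_4(a)+\sum_is_ib_ie_2(a_{-i})+\sum_{i<j}s_is_jb_ib_j-O(\varepsilon).$$

Equality holds up to $O(\varepsilon)$ when $t_0=4$ and all other thresholds are at most $2$. The main term equals

$$\sum_i\beta_i+e_4(a)-\frac{T^2}2+\frac12\Big(\sum_ib_is_i-T\Big)^2.$$

Take $\varepsilon$ to be a sufficiently small inverse polynomial in $T$. Then all loads are below $\delta$, the errors are below $1/8$, and the link has polynomial description length. A minimizer of $g$ satisfies $\sum_ib_is_i=T$ exactly when the Partition instance has a solution. ■

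## C Proof of Lemma 9: a counter of degree three

Besides the key $s_1$, use $m$ triples of bits $(\alpha,\beta,\gamma)$. In each triple, forbid $010$ and $101$ by two clauses. Identify the remaining words

$$000,\quad100,\quad110,\quad111,\quad011,\quad001$$

with $0,\dots,5\in\mathbb Z_6$. Two of these words are adjacent exactly when their labels differ by $\pm1$.

Let $q_l$ be the label of triple $l$, and put $q_{m+1}=0$. Require that each *digit*

$$\delta_l=(q_l-2q_{l+1})\bmod6,\qquad 1\le l\le m,$$

belong to $\{0,1,2\}$. Require also that all digits equal $2$ if the key is $1$. On valid vertices, define

$$h=s_1+\sum_{l=1}^m(2^l-1)\,\delta_l.$$

*Degree.* Write $\bar\alpha=1-\alpha$, and similarly for the other bits. On the six allowed words, the indicators of the labels $0,\dots,5$ are

$$\bar\alpha\bar\gamma,\quad\alpha\bar\beta,\quad\beta\bar\gamma,\quad\alpha\gamma,\quad\bar\alpha\beta,\quad\bar\beta\gamma.$$

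Given $q_{l+1}$, the constraint on $\delta_l$ places $q_l$ in one of three arcs. Each arc is described by one literal, and on it the digit is an affine function of the bits:

| Arc | Literal | Digit |
|---|---|---|
| $0,1,2$ | $\gamma=0$ | $\alpha+\beta$ |
| $2,3,4$ | $\beta=1$ | $\gamma+\bar\alpha$ |
| $4,5,0$ | $\alpha=0$ | $\bar\beta+\bar\gamma$ |

So the digit constraints are clauses with at most three literals, and $h$ agrees on valid vertices with an integer multilinear polynomial of degree at most $3$. The digits determine the labels, so the key constraint is a set of two-literal clauses.

*Moves.* Properties (i) and (iv) are immediate. Flipping the key changes $h$ by $1$. Any other edge between valid vertices, suitably oriented, adds $1$ to one label $q_l$. This raises $\delta_l$ by $1$. If $l>1$, it also subtracts $2$ from $\delta_{l-1}$ modulo $6$, so that digit must go from $2$ to $0$. The change in $h$ is

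$$(2^l-1)-2(2^{l-1}-1)=1,$$

and this formula also covers $l=1$. This proves (ii).

For (iii), if some digit is less than $2$, take the lowest such $l$ and add $1$ to $q_l$. The resulting vertex is valid. If all digits equal $2$, set the key to $1$. ■
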